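# Trading antennas for bandwidth: Stable imaging of scenes with known depth at the critical array density

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many antennas are needed to image a far-field scene of known geometry with a fixed number $K$ of wavelengths, in the limit of large aperture. Antennas may be placed anywhere in the aperture subject to a minimum spacing, and the condition number must stay bounded as the aperture grows. Our main theorem concerns any band-limited $K$-channel system that is stable on the full aperture. It shows that a design with fractional antennas can be replaced by an actual array of asymptotically the same size. Consequently, given sufficiently separated wavelengths in a fixed band, about $M/K$ antennas can replace an $M$-element half-wavelength array for every known surface, at the resolution of the longest wavelength. At the resolution of the shortest wavelength, the threshold is exactly $M/K$ for randomly roughened surfaces if the band is not too wide. For a surface at constant range it is given by a linear program and can be larger. Our stability constants do not depend on the aperture size or the depth profile, but they are far from practical values.

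## 1. Introduction

Every element of an imaging array needs its own receiver, so the number of elements largely sets the cost of the system. A broadband pulse lets each element report $K$ numbers, one per wavelength. If the scene has $r$ unknown complex reflectivities, collected in a vector $x$, the element at position $p$ measures

$$y(p)=V(p)x,\qquad V(p)\in\mathbb C^{K\times r}. \tag{1}$$

At least $r/K$ elements are needed. We ask when this many suffice, and what the right number is when they do not.

Srinivasa, Davenport and Romberg [1] proposed this exchange for range-limited scenes. They gave conditions under which $r/K$ random linear combinations of the outputs of a full array preserve the rank of the imaging operator. Their simulations indicated that one can also discard most of the antennas. They left open how many are needed, and suggested keeping the edge and the center of the aperture.

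The difficulty is that all $K$ wavelengths must share the same antennas. Choosing rows of a matrix in groups of $K$ includes the set cover problem, where a factor of order $\log K$ is lost. Our main observation is that this loss disappears when $V(p)$ is a band-limited function of $p$.

Let the aperture have dimension $d$, and let $M$ be the size of the full half-wavelength array. We fix $K$ and let $M$ grow.

1. **General systems (Proposition 1, Theorem 2).** If a band-limited system is stable on the full aperture, its critical number of elements is the value of a fractional covering problem. No shift invariance is assumed.
2. **Every depth profile (Theorem 3, Corollary 4).** Suppose the scene has $R$ mutually orthogonal range cells per direction, the directions are resolved at the longest wavelength, and the wavelengths are sufficiently separated within a fixed band. Then $RM/K+\epsilon M$ elements suffice. This meets the bound $r/K$ as the fractional bandwidth tends to zero.
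3. **Full resolution (Theorems 5 and 6).** At the resolution of the shortest wavelength, a surface at constant range has threshold $\ell_*M$, where $\ell_*$ is the value of a linear program. If $K>(\lambda_{\max}/\lambda_{\min})^d$, then any surface with arbitrarily small independent uniform roughness has threshold $M/K$, with probability close to one.

As an example, take a large planar aperture and 15 geometrically spaced wavelengths spanning an octave. At full resolution, a surface at constant range needs about $12.2\%$ of the elements, and nested square frames are optimal. A rough surface needs about $6.7\%$.

Throughout, the reflector positions are known when the array is designed, and elements are not confined to the half-wavelength lattice. The results locate asymptotic thresholds. They give no useful noise bound for arrays of moderate size.

## 2. Related work

Wideband signals have long been used to thin arrays [2]. The closest recent work is that of Zhou and Dai [3]. They design sparse linear arrays by bounding the gaps in the virtual array formed by all frequencies, for responses expanded in a basis common to all directions. An arbitrary depth profile multiplies each direction by a different phase at each wavelength. The wavelengths then no longer sample a common function.

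For a single channel, Landau [4] found the necessary sampling density. Frames near that density were constructed by Nitzan, Olevskii and Ulanovskii [5] and by Bownik and van Velthoven [6], using the sparsification theorem of Batson, Spielman and Srivastava [7]. For several channels, Papoulis [8] sampled $K$ filter outputs at $1/K$ of the Nyquist rate, and Venkataramani and Bresler [9] gave necessary density conditions. Both rely on shift invariance, which (1) lacks.

Groups of rows can be selected by matrix concentration [10], at the cost of a factor $\log r$. Kathuria's higher-rank Kadison–Singer theorem [11] has a logarithm of the rank $K$ in place of the dimension. These tools give much better conditioning than ours. However, they also apply to set cover, so by themselves they cannot remove the logarithm or identify the leading constant.

Our proofs draw on several known ideas. The covering condition is a robust form of the Brascamp–Lieb dimension condition [12]. Submodularity of the log-determinant is standard in sensor selection [13], and counting small eigenvalues through a determinant follows Lück [14]. The search for a place where decreasing increments level off resembles the gap argument of Ein, Küchle and Lazarsfeld [15]. Appendix D uses the multicoset construction of Feng and Bresler [16], and a quantitative version of the argument in [1] that isolates one coefficient of a determinant.

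## 3. Active imaging with a thinned array

### 3.1 Propagation model

We use the far-field model of [1]. Measure positions in units of $\lambda_{\min}/2$. The aperture is $P=[-n/2,n/2)^d$, with $n$ an integer, and it consists of $M=n^d$ unit *cells*. The normalized frequencies are $\omega_k=\lambda_{\min}/\lambda_k\in(0,1]$.

Reflector $u$ has direction $\tau_u\in U:=[-1/2,1/2)^d$ and round-trip distance $h_u\lambda_{\min}$. With $\mathrm e(t)=\exp(-\mathrm j2\pi t)$, the matrix in (1) is

$$V(p)_{ku}=(KM)^{-1/2}\,\mathrm e\big(\omega_k(h_u+p\cdot\tau_u)\big). \tag{2}$$

The scene is *$R$-limited* if every half-open cube of side $1/n$ contains at most $R$ of the $\tau_u$, counted with multiplicity. Then $r\le RM$. The depths $h_u$ are arbitrary.

### 3.2 Array measurement model

Our main theorem uses only the following property. A smooth function $V:P\to\mathbb C^{K\times r}$ is *$B$-regular*, where $B\ge1$, if for all $x$ and all multi-indices $\alpha$,

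$$\int_P\|Vx\|^2\ge B^{-2}\|x\|^2,\qquad \int_P\|\partial^\alpha Vx\|^2\le B^{2|\alpha|+2}\|x\|^2. \tag{3}$$

The first inequality says that the full aperture is stable. The second expresses band limitation.

On a unit interval, $\sup|f|^2\le2\int(|f|^2+|f'|^2)$. Applying this in each variable gives

$$\sum_{\text{cells }Q}\ \sup_{p\in Q}\|\partial^\alpha V(p)x\|^2\le B_1^2B^{2|\alpha|}\|x\|^2,\qquad B_1=2^dB^{d+1}. \tag{4}$$

In particular $\|\partial^\alpha V(p)\|\le B_1B^{|\alpha|}$. Taking traces in the first inequality of (3) then gives $r\le KB^2B_1^2M$.

For a finite list $J$ of points of $P$, let $V_J$ be the stack of the matrices $V(p)$, $p\in J$, and put $G_J=V_J^*V_J$. We call $J$ a *$(\sigma,c)$-stable array* if its points are at least $\sigma$ apart in the maximum norm and $G_J\succeq cI$. By (4), such an array also satisfies $G_J\preceq(1+1/\sigma)^dB_1^2I$. Least squares reconstruction therefore has a bounded condition number.

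For a sequence of systems with $n\to\infty$, the *critical density* is the infimum of $\limsup|J_n|/M$. The infimum is over arrays $J_n$ that are $(\sigma,c)$-stable for all large $n$, with $\sigma,c>0$ independent of $n$.

## 4. Degrees of freedom and fractional arrays

The bound $r/K$ compares unknowns with equations on the whole scene space. The same comparison must hold on every subspace $W\subseteq\mathbb C^r$. Let $\operatorname{rank}_\theta(V(p)|_W)$ be the number of singular values of $V(p)|_W$ that are at least $\theta$.

A positive measure $\mu$ on $P$ is a *$(\theta,\eta)$-cover* of $V$ if

$$\dim W\le\int_P\operatorname{rank}_\theta(V(p)|_W)\,d\mu(p)+\eta M\qquad\text{for every }W. \tag{5}$$

We regard $\mu$ as an array with $\mu(P)$ fractional elements. Averages of covers are covers, and so is any measure that dominates a cover.

**Proposition 1.** *If $G_J\succeq cI$ and $K|J|\theta^2\le c\eta M$, then the counting measure of $J$ is a $(\theta,\eta)$-cover.*

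*Proof.* For each $p\in J$, take the right singular vectors of $V(p)|_W$ with singular value at least $\theta$. Let $W'$ be the orthogonal complement of all these vectors in $W$. Then
$$\dim W-\dim W'\le\sum_{p\in J}\operatorname{rank}_\theta(V(p)|_W).$$
Each $V(p)|_{W'}$ has squared Frobenius norm at most $K\theta^2$. Taking the trace of $G_J$ on $W'$ gives $c\dim W'\le K|J|\theta^2$. ∎

## 5. Signal recovery from thinned arrays

### 5.1 General case

Our main result is that (5) is the only obstruction. The proofs of the theorems in this section are in the appendices.

**Theorem 2.** *Fix $d,K,B$ and $\theta,\eta\in(0,1)$. There are $\delta,c,n_0>0$ depending only on these parameters, and $\sigma>0$ depending only on $d$ and $B$, such that the following holds. Let $n\ge n_0$, and let $\mu$ be a measure on $P$ with mass at most $B$ in each cell.*

*(a) There is a random list $J_0$ of at most $\mu(P)+\eta M$ points, whose law depends only on $\mu$ and the fixed parameters, with this property. For each $B$-regular $V$ that has $\mu$ as a $(\theta,\eta)$-cover, the expected number of eigenvalues of $G_{J_0}$ below $\delta$ is at most $4\eta M$.*

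*(b) Each such $V$ has a $(\sigma,c)$-stable array with at most $\mu(P)+70\eta M$ elements.*

Together with Proposition 1, this identifies the critical density of any sequence of $B$-regular $K$-channel systems as
$$\lim_{\eta\to0}\ \inf\ \limsup_{n\to\infty}\ \mu_n(P)/M.$$
Here the infimum is over $(\theta,\eta)$-covers $\mu_n$ for which $\theta$ and a bound on the cell masses are independent of $n$.

The list $J_0$ is obtained by dividing the aperture into windows of fixed size and placing slightly more than $\mu(\text{window})$ uniform random points in each. To see why it works, suppose a subspace $W$ is invisible to it. Removing a few elements enlarges the invisible space. Summing these enlargements over all elements gives a space $W^+$. Band limitation forces a new antenna to see almost the same rank on $W^+$ as on $W$. Applying (5) to $W^+$ then shows that the enlargements account for almost all of its dimension, so $W$ is small. Appendix A carries out this argument with log-determinants in place of dimensions.

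Some assumption like band limitation is essential. The nonzero vectors of $\mathbb F_2^j$ are covered by the sets $\{u:u\cdot v=1\}$, each of size $K=2^{j-1}$. There is a fractional cover of mass less than $2$, but an actual cover needs $j$ sets [17]. Take disjoint copies of this example, and let $V$ be constant on each cell and read the coordinates in one set. This system violates the conclusion of (b).

### 5.2 Range-limited scenes with arbitrary depth

For the imaging operator, a cover can be read off from the full aperture. A *taper* is a function $\varphi\ge0$ on $P$ with mean one.

**Theorem 3.** *Fix $d,K,R$, $\beta\ge1$ and $\epsilon>0$. There are $c,n_0>0$ depending only on these parameters, and $\sigma>0$ depending only on $d,R,\beta$, such that the following holds for $n\ge n_0$.*

*Let the scene be $R$-limited. Let the frequencies lie in $[1/\beta,1]$ and be at least $n_0/n$ apart. Suppose that some taper $\varphi\le\beta$ satisfies*
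$$\int_P\varphi\,V^*V\succeq aI\qquad\text{with }a\ge1/\beta.$$
*Then there is a $(\sigma,c)$-stable array with at most $\dfrac{r}{aK}+\epsilon M$ elements.*

The matrix $\int\varphi V^*V$ has unit diagonal, so $a\le1$. The theorem thus attains $r/K$ whenever the full aperture separates the reflectors nearly perfectly.

Let $\mathcal T_N=N^{-1}\mathbb Z^d\cap U$ be the regular grid of $N^d$ directions.

**Corollary 4.** *Let the frequencies be as in Theorem 3, and let $N=\lfloor\omega_{\min}n\rfloor$. Suppose each direction in $\mathcal T_N$ carries $R$ reflectors whose range signatures $(\mathrm e(\omega_kh_u))_{k\le K}$ are mutually orthogonal. Then there is a $(\sigma,c)$-stable array with at most $RM/K+\epsilon M$ elements. The constants $\sigma,c,n_0$ depend on the same parameters as in Theorem 3.*

*Proof.* The aperture contains a cube of side $N/\omega_k\ge N$. On this cube the functions $\mathrm e(\omega_kp\cdot\tau)$, $\tau\in\mathcal T_N$, are orthogonal. Hence
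$$\int_P\|Vx\|^2\ge\frac{N^d}{KM}\sum_{\tau}\sum_k\Big|\sum_{u:\tau_u=\tau}x_u\mathrm e(\omega_kh_u)\Big|^2=\frac{N^d}{M}\|x\|^2 .$$
Apply Theorem 3 with $\varphi=1$, $a=N^d/M$ and $r=RN^d$, and with $(2\beta)^d$ in place of $\beta$. ∎

For $R=1$ there is no condition on the depths. For equally spaced frequencies, the condition holds for any $R\le K$ consecutive range cells placed behind an arbitrary surface. Every array needs at least $(N/n)^dRM/K$ elements, so the bound is asymptotically exact when $\omega_{\min}\to1$.

The cover used here is the uniform measure of density $R/K$, whatever the depths. By Theorem 2(a), one random design therefore recovers all but $\epsilon M$ dimensions in expectation for each depth profile.

### 5.3 Surfaces at full resolution

Now fix distinct frequencies with $\omega_1=1$, and place one reflector in each direction of $\mathcal T_n$, so that $r=M$. Only the shortest wavelength resolves this grid.

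**Theorem 5.** *If all depths are equal, the critical density is*
$$\ell_*=\inf\Big\{\int_U\ell\ :\ \sum_k\omega_k^{-d}\,\ell(\xi/\omega_k)\ge1\ \text{ for a.e. }\xi\in U\Big\}, \tag{6}$$
*where $\ell\ge0$ is bounded, measurable and zero outside $U$. If $\omega_k=\gamma^{k-1}$ with $0<\gamma<1$, then $\ell_*=1/\sum_k\omega_k^d$. It is attained by the indicator of the nested frames $\bigcup_{i\ge0}\gamma^{iK}(U\setminus\gamma U)$.*

For geometric wavelengths, the edge-and-center mask suggested in [1] thus becomes optimal when its center is thinned recursively in the same way. The resulting density exceeds $1/K$ when $K\ge2$. This excess disappears under random perturbation of the surface.

**Theorem 6.** *Suppose $K\omega_{\min}^d>1$, and fix $\Delta,\epsilon>0$. Let $h_u=h_u^0+\zeta_u$, where $h^0$ is arbitrary and the $\zeta_u$ are independent and uniform on $[0,\Delta]$. There are $\sigma,c,n_0>0$, independent of $h^0$ and $n$, such that for $n\ge n_0$, with probability at least $1-\epsilon$, the realized scene has a $(\sigma,c)$-stable array with at most $M/K+\epsilon M$ elements.*

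## 6. Conclusion

For a fixed number of channels and a large aperture, the number of antennas needed for stable imaging of a known geometry is determined by counting equations on subspaces. Band limitation removes the logarithmic cost of sharing antennas among wavelengths.

We have not found the best dependence of $c$ on $K$ and $\epsilon$, and our proof gives a very small value. The corresponding thresholds for unknown depth profiles, and for elements confined to the half-wavelength lattice, are not settled here.

## Appendix A. Proof of Theorem 2

Fix positive integers $L$ and $b$, and put $m=bL^d$. For $n\ge L$, divide each side of $P$ into intervals with integer lengths in $[L,2L)$. Their products are the *windows* $\Omega$. There are at most $M/L^d$ of them. A list is *admissible* if it has at most $m$ points in each window, and hence at most $bM$ points in all.

Let $\delta=e^{-s}$, where $s$ is large. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $s\to\infty$. They may depend on the fixed parameters, including $L$ and $b$, but not on $n$, $V$ or $\mu$.

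Write $+$ and $-$ for adding and removing points of a list. Define
$$F(J)=\log\det(\delta I+G_J),\qquad C_J=(\delta I+G_J)^{-1},\qquad f_C(p)=\log\det\big(I+V(p)CV(p)^*\big),$$
and $F(X\mid J)=F(J+X)-F(J)$. Then $F(p\mid J)=f_{C_J}(p)$. This quantity lies between $0$ and $Ks+O(1)$, and it does not increase when $J$ grows. Adding the points of $X$ one at a time gives
$$\sum_{p\in X}F(p\mid J+X-p)\le F(X\mid J)\le\sum_{p\in X}F(p\mid J). \tag{7}$$

Let $N_\delta(J)$ be the number of eigenvalues of $G_J$ below $\delta$. For admissible $J$ we have $G_J\preceq mB_1^2I$ by (4). Since $r=O(M)$,
$$sN_\delta(J)\le-F(J)+O(M). \tag{8}$$

The first lemma says that a random position in a window is almost as good as the best one.

**Lemma A.1.** *There is $\Lambda=o(s)$ such that, for every window $\Omega$ and every $0\preceq C\preceq e^{2s}I$,*
$$\sup_\Omega f_C\le\frac1{|\Omega|}\int_\Omega f_C+\Lambda .$$

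*Proof.* Let $\tilde V$ be the Taylor polynomial of $V$ of degree $D$ at the center of $\Omega$. By (4),
$$\|V-\tilde V\|\le B_1(2dLB)^{D+1}/(D+1)!\quad\text{on }\Omega.$$
The least $D$ that makes this at most $e^{-s}$ is $o(s)$. For that $D$ we have $\tilde VC\tilde V^*\preceq2VCV^*+2I$, and the same with $V$ and $\tilde V$ exchanged. So $f_C$ differs by at most $K\log3$ from the logarithm of $\det(I+\tilde VC\tilde V^*)$, which is a positive polynomial of degree at most $2KD$.

For $z\in\mathbb C$, let $\varrho=\max_{x\in[0,1]}|x-z|$. If $y\le1/2$ and the set $\{x\in[0,1]:|x-z|\le y\varrho\}$ is nonempty, then $\varrho\le1+y\varrho$. Thus $\varrho\le2$, and the set has length at most $4y$. It follows that
$$\int_0^1\log\frac{\varrho}{|x-z|}\,dx\le1+\log4<3.$$
By factoring, the maximum of the logarithm of a positive polynomial on an interval exceeds its mean by at most three times the degree. Apply this in each variable, and take $\Lambda=6dKD+2K\log3$. ∎

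**Lemma A.2.** *If $\mu$ is a $(\theta,\eta)$-cover and $0\prec C\preceq e^{2s}I$, then*
$$\log\det C\le\int f_C\,d\mu+2K\mu(P)\log(1/\theta)+2\eta Ms .$$

*Proof.* Let $W_y$ be spanned by the eigenvectors of $C$ with eigenvalue at least $e^y$. Then $\log\det C\le\int_0^{2s}\dim W_y\,dy$.

If $\operatorname{rank}_\theta(V(p)|_{W_y})\ge i$, the $i$th largest eigenvalue of $V(p)CV(p)^*$ is at least $\theta^2e^y$. Therefore
$$\int_0^\infty\operatorname{rank}_\theta(V(p)|_{W_y})\,dy\le f_C(p)+2K\log(1/\theta).$$
Apply (5) to $W_y$ and integrate over $y\in[0,2s]$. ∎

**Lemma A.3.** *Let $J=X_1+\dots+X_m$, where some parts may be empty, and let $C=\sum_iC_{J-X_i}$. Then*
$$\log\det C\ge-F(J)+\sum_{p\in J}F(p\mid J-p)-K|J|\log m .$$

*Proof.* Let $H_i=V_{X_i}C_J^{1/2}$, and let $H$ be their stack. Since $H^*H\prec I$, the matrix $E=I-HH^*$ satisfies $0\prec E\preceq I$. Let $E_0$ be its block diagonal part, with blocks $E_i=I-H_iH_i^*$. We have
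$$C_{J-X_i}=C_J^{1/2}(I-H_i^*H_i)^{-1}C_J^{1/2}=C_J^{1/2}(I+H_i^*E_i^{-1}H_i)C_J^{1/2}.$$
Summing over $i$ gives $C\succeq C_J^{1/2}(I+H^*E_0^{-1}H)C_J^{1/2}$. Hence
$$\det C\ge\det C_J\cdot\frac{\det(E_0+HH^*)}{\det E_0}.$$

There are at most $m$ blocks, so $E\preceq mE_0$. It follows that $E_0+HH^*\succeq E/m+I-E\succeq I/m$. This matrix has order $K|J|$.

Finally, by (7),
$$-\log\det E_i=F(X_i\mid J-X_i)\ge\sum_{p\in X_i}F(p\mid J-p).$$
Combining the three estimates proves the lemma. ∎

We now define the random lists. Take $b=\lceil2^dB+3\rceil$ and $T=\lceil L^{d/2}\rceil$, and fix $L$ so large that
$$2T+1\le\eta L^d,\qquad K^2b\le\eta T. \tag{9}$$

For a vector of counts $l=(l_\Omega)$, place $l_\Omega$ independent uniform points in each window. Let $\bar F(l)$ be the expected value of $F$ on this list. Any admissible list $J$ with counts $l$ satisfies
$$F(J)\le\bar F(l)+\Lambda bM. \tag{10}$$
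To see this, replace its points by random ones, one at a time, and apply Lemma A.1 at each step.

For $0\le t\le2T$, let $J^t$ be the random list with counts $l^t_\Omega=\lceil\mu(\Omega)\rceil+t$. These counts are at most $m$. Let $z_\Omega$ be an independent uniform point of $\Omega$, and put
$$\rho_\Omega(t)=\mathbb E\,F(z_\Omega\mid J^t).$$
This is nonnegative and nonincreasing in $t$. The next lemma controls the fluctuations of these increments.

**Lemma A.4.** *For $0\le t<2T$,*
$$\sum_\Omega\mathbb E\big(F(z_\Omega\mid J^{t+1})-\rho_\Omega(t)\big)_+\le\Lambda bM .$$

*Proof.* Write $J^{t+1}=J^t+Y$, where $Y$ has one point $y_\Omega$ in each window. Put $\xi_\Omega=F(y_\Omega\mid J^{t+1}-y_\Omega)$. For a set $S$ of windows, let $Y_S$ be the corresponding part of $Y$.

For every realization and every $S$, monotonicity, (7) and (10) give
$$\sum_{\Omega\in S}\xi_\Omega\le F(J^t+Y_S)-F(J^t)\le\bar F(l^t+\mathbf 1_S)+\Lambda bM-F(J^t).$$
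The second inequality in (7) gives the deterministic bound $\bar F(l^t+\mathbf 1_S)\le\bar F(l^t)+\sum_{\Omega\in S}\rho_\Omega(t)$.

Both bounds hold for all $S$ at once, so we may choose $S=\{\Omega:\xi_\Omega>\rho_\Omega(t)\}$. This yields
$$\sum_\Omega(\xi_\Omega-\rho_\Omega(t))_+\le\bar F(l^t)-F(J^t)+\Lambda bM.$$
The right side has expectation $\Lambda bM$. Finally, $F(z_\Omega\mid J^{t+1})\le F(z_\Omega\mid J^{t+1}-y_\Omega)$, and the latter has the same law as $\xi_\Omega$. ∎

**Proof of Theorem 2(a).** By telescoping, some $t\in\{2,4,\dots,2T\}$ satisfies
$$\sum_\Omega\big(\rho_\Omega(t-2)-\rho_\Omega(t)\big)\le\frac{M}{L^d}\cdot\frac{Ks+O(1)}T. \tag{11}$$

Put $J=J^t$. For $1\le i\le m$, let $X_i$ consist of the $i$th point of each window that has at least $i$ points. Let $C=\sum_iC_{J-X_i}$. For large $s$ we have $C\preceq me^sI\preceq e^{2s}I$. We estimate $\mathbb E\log\det C$ from both sides.

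If $p$ is a point of $J$ in $\Omega$, then $\mathbb EF(p\mid J-p)=\mathbb EF(z_\Omega\mid J-p)\ge\rho_\Omega(t)$. Lemma A.3 therefore gives
$$\mathbb E\log\det C\ge-\bar F(l^t)+\sum_\Omega l^t_\Omega\,\rho_\Omega(t)-O(M). \tag{12}$$

For the upper bound, set
$$g_\Omega=\max_iF(z_\Omega\mid J-X_i)-F(z_\Omega\mid J)\ge0.$$
At the point $z_\Omega$, let $A=I+VC_JV^*$ and $A_i=I+VC_{J-X_i}V^*$. All eigenvalues of $A^{-1}A_i$ are at least one, and their product is at most $e^{g_\Omega}$. So $A_i\preceq e^{g_\Omega}A$. Since $I+VCV^*\preceq\sum_iA_i$, we obtain
$$f_C(z_\Omega)\le F(z_\Omega\mid J)+Kg_\Omega+K\log m. \tag{13}$$

The maximum in the definition of $g_\Omega$ is at most
$$\rho_\Omega(t-2)+\sum_i\big(F(z_\Omega\mid J-X_i)-\rho_\Omega(t-2)\big)_+.$$
Each $J-X_i$ contains a sublist with the law of $J^{t-1}$. Lemma A.4 thus gives
$$\sum_\Omega\mathbb Eg_\Omega\le\sum_\Omega\big(\rho_\Omega(t-2)-\rho_\Omega(t)\big)+m\Lambda bM .$$
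By (9) and (11), it follows that $Km\sum_\Omega\mathbb Eg_\Omega\le\eta Ms+o(s)M$.

Now apply Lemma A.2 to $C$. Use Lemma A.1 to replace $f_C$ on each window by its mean, and then use (13) and $\mu(\Omega)\le m$. The result is
$$\mathbb E\log\det C\le\sum_\Omega\mu(\Omega)\rho_\Omega(t)+3\eta Ms+o(s)M. \tag{14}$$

Since $l^t_\Omega\ge\mu(\Omega)$, comparing (12) with (14) yields
$$\bar F(l^{2T})\ge\bar F(l^t)\ge-3\eta Ms-o(s)M.$$
Take $J_0=J^{2T}$. By (9), it has at most $\mu(P)+\eta M$ points. By (8), $\mathbb EN_\delta(J_0)\le4\eta M$ once $s$ is a sufficiently large constant. ∎

It remains to separate the elements and to repair the few missing dimensions. We use the dual set sparsification lemma of Boutsidis, Drineas and Magdon-Ismail [18], with the standard basis as the second set. It reads as follows.

*Let $v_1,\dots,v_N\in\mathbb R^k$ satisfy $\sum_iv_iv_i^T=I$, and let $k'$ be an integer with $k<k'\le N$. There are weights $0\le w_i\le(1+\sqrt{N/k'})^2$, at most $k'$ of them nonzero, such that $\sum_iw_iv_iv_i^T\succeq(1-\sqrt{k/k'})^2I$.*

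Consequently, for any $k'\ge4k$ there is a set $S$ with
$$|S|\le k',\qquad\sum_{i\in S}v_iv_i^T\succeq\min\{1,k'/(16N)\}\,I. \tag{15}$$

**Lemma A.5.** *Fix $d,K,B,L,b$, $\eta>0$ and $\delta_0\in(0,1)$. Let $V$ be $B$-regular, with $n\ge L$ and $M\ge1/\eta$. If an admissible list $J$ has $N_{\delta_0}(J)\le\eta M$, there is a $(\sigma,c)$-stable array with at most $|J|+17\eta M$ elements. Here $c$ depends only on the fixed parameters, and $\sigma$ only on $d,B,b$.*

*Proof.* Divide the cells into cubes of side $1/q$, where $q=\lceil dB_1B^2\rceil$, and let $\Gamma$ be the set of their centers. Replace $Vx$ on each cube by its value at the center. By (4), this changes it by at most $dB_1B\|x\|/(2q)\le\|x\|/(2B)$ in $L^2(P)$. Hence
$$\frac{q^d}{4B^2}I\preceq G_\Gamma\preceq q^dB_1^2I.$$

Choose $\sigma$ with $2d\sigma+(2\sigma q)^d+b(2\sigma)^d\le1/2$. Move the points of $J$ one at a time within their windows. Each new position must be at least $\sigma$ from the window boundary, from $\Gamma$, and from the points already moved. At least half of the window is allowed. By Lemma A.1, some allowed position lowers $F$ by at most $2\Lambda$.

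Initially $F(J)\ge-\eta Ms+r\log\delta_0$. The moved list $J'$ therefore has $F(J')\ge-\eta Ms-o(s)M$. By (8), we can fix $s$ so that $N_\delta(J')\le2\eta M$.

Let $W$ be spanned by the eigenvectors of $G_{J'}$ with eigenvalue below $\delta$. Its real dimension is at most $4\eta M$. Give it the inner product defined by $G_\Gamma$. Apply (15) to the $2Kq^dM$ real and imaginary parts of the coordinates of $V_\Gamma x$, with $k'=\lceil16\eta M\rceil$. This gives $J''\subseteq\Gamma$ with $|J''|\le17\eta M$ and $\|V_{J''}x\|\ge c_1\|x\|$ on $W$, where $c_1>0$ depends only on the fixed parameters.

Write any $x$ as $x_1+x_2$, with $x_1\in W$ and $x_2\perp W$. Then
$$\sqrt\delta\,\|x_2\|\le\|V_{J'}x\|,\qquad c_1\|x_1\|\le\|V_{J''}x\|+q^{d/2}B_1\|x_2\|.$$
So $J'+J''$ has a lower bound $c>0$ of the required form. It is $\sigma$-separated by construction. ∎

**Proof of Theorem 2(b).** Choose a realization of $J_0$ with $N_\delta(J_0)\le4\eta M$. Apply Lemma A.5 with $4\eta$ in place of $\eta$, and with $\delta_0$ equal to the $\delta$ of part (a). ∎

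## Appendix B. Proof of Theorem 3

We first record a large sieve inequality. For $0<|\nu|\le1$,
$$\int_P\Big|\sum_ux_u\mathrm e(\nu p\cdot\tau_u)\Big|^2dp\le C_dRM|\nu|^{-d}\|x\|^2. \tag{16}$$
To prove it, choose an integrable $\chi\ge\mathbf 1_U$ whose Fourier transform is supported in $[-1,1]^d$. Integrating against $\chi(p/n)$ gives a quadratic form with entries $M\hat\chi(n\nu(\tau_u-\tau_v))$. Each row has at most $R(3/|\nu|)^d$ nonzero entries, so Schur's test gives (16).

The derivative $\partial^\alpha$ multiplies each entry of (2) by a constant of modulus at most $\pi^{|\alpha|}$. Applying (16) to each row gives the upper bounds in (3). The hypothesis gives $\int V^*V\succeq\beta^{-2}I$. Thus $V$ is $B$-regular for some $B=B(d,R,\beta)$, which we take to be at least $R\beta^2$.

Write $VV^*=\frac r{KM}I+E$. The diagonal of $E$ is zero, and for $k\ne k'$,
$$E_{kk'}(p)=\frac1{KM}\sum_u\mathrm e\big((\omega_k-\omega_{k'})(h_u+p\cdot\tau_u)\big).$$
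The depths enter only through coefficients of modulus one. So (16) and $r\le RM$ give $\int\|E\|_F^2\le C_dR^2Mn_0^{-d}$. By Cauchy–Schwarz, $\int\|E\|\le\sqrt{C_d}\,RMn_0^{-d/2}$.

For any subspace $W$,
$$a\dim W\le\int\varphi\,\big\|V|_W\big\|_F^2\le\int\varphi\Big(\frac r{KM}\operatorname{rank}_\theta(V|_W)+K\|E\|+K\theta^2\Big).$$
Hence $d\mu=\frac r{aKM}\varphi\,dp$ is a $(\theta,\eta)$-cover whenever
$$\eta\ge K\beta\big(\beta\sqrt{C_d}\,Rn_0^{-d/2}+\theta^2\big).$$
Its total mass is $r/(aK)$, and its mass in each cell is at most $B$.

We may assume $\epsilon<1$. Take $\eta=\epsilon/70$, then $\theta$ small, then $n_0$ large, and apply Theorem 2(b). ∎

## Appendix C. Proof of Theorem 5

Index the reflectors by $u=n\tau_u\in\mathbb Z^d$, and put $\hat x(\xi)=\sum_ux_u\mathrm e(\xi\cdot u)$. Then $\int_U|\hat x|^2=\|x\|^2$. Up to a phase, the $k$th entry of $V(p)x$ is $\hat x(\omega_kp/n)/\sqrt{KM}$.

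*Upper bound.* If $\ell$ is feasible in (6), a change of variables gives
$$\int_P\ell(p/n)\|V(p)x\|^2dp=\frac1K\int_U\sum_k\omega_k^{-d}\ell(\xi/\omega_k)\,|\hat x(\xi)|^2d\xi\ge\frac{\|x\|^2}K .$$
Apply Theorem 3 with $\varphi(p)=\ell(p/n)/\int\ell$ and $a=1/(K\int\ell)$. The critical density is then at most $\int\ell$.

*Lower bound.* We follow Landau's counting method [4]. Let $J_n$ be $(\sigma,c)$-stable. Along a subsequence, the counting measures of $J_n/n$, divided by $M$, converge weakly. By separation, the limit has a density $\ell\le\sigma^{-d}$.

Take a closed cube $U_0$ inside an open cube $U_1$ whose closure lies in the interior of $U$. For $i\in\mathbb Z^d\cap nU_0$, define orthonormal vectors by $x^{(i)}_u=M^{-1/2}\mathrm e(-i\cdot u/n)$, and let $W$ be their span. Then
$$\frac{|\hat x^{(i)}(\xi)|^2}M=\prod_{j=1}^d\frac{\sin^2\pi(n\xi_j-i_j)}{n^2\sin^2\pi(\xi_j-i_j/n)}.$$
Each factor sums to one over $i_j$ modulo $n$. If $\xi\in U\setminus U_1$, one of the factors is $O(n^{-2})$ for all the indices $i$ in question. The sum over $i$ is then $O(1/n)$.

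Thus the rows $(p,k)$ of $V_{J_n}$ with $\omega_kp/n\notin U_1$ have total squared Frobenius norm $O(M/n)$ on $W$. Let $W'$ be the subspace of $W$ annihilated by the other rows. Taking a trace gives $c\dim W'=O(M/n)$. So there are at least $M|U_0|-o(M)$ of those other rows. In the limit,
$$\int_{U_1}\sum_k\omega_k^{-d}\ell(\xi/\omega_k)\,d\xi\ge|U_0|.$$
Let $U_1$ shrink to $U_0$. Since $U_0$ is arbitrary, $\ell$ is feasible, and so $\limsup|J_n|/M\ge\ell_*$.

*Geometric frequencies.* Let $Z_i=\gamma^i(U\setminus\gamma U)$. If $\xi\in Z_i$, then $\xi/\omega_k\in Z_{i-k+1}$. Hence the indicator of $\bigcup_{i\ge0}Z_{iK}$ is feasible.

Conversely, integrating the constraint in (6) over $Z_{iK}$ gives
$$\sum_{k=1}^K\int_{Z_{iK-k+1}}\ell\ge|Z_{iK}|.$$
These groups of frames are disjoint for different $i$. Therefore
$$\ell_*=\sum_{i\ge0}|Z_{iK}|=\frac{1-\gamma^d}{1-\gamma^{dK}}=\frac1{\sum_k\omega_k^d}.\qquad∎$$

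## Appendix D. Proof of Theorem 6

We assign a share of the reflectors to each wavelength and find one array that serves all the shares. Roughness then prevents cancellation between them. We keep the notation $u$ and $\hat x$ of Appendix C. Fix a small $\eta>0$. In this appendix, implied constants are independent of $n$ and $h^0$.

*Step 1: the shares.* Let $g$ be a large multiple of $K$. Put $t=g^d/K$ and $v=(1,g,\dots,g^{d-1})$, and define
$$S_k=\{u:\ (u\cdot v\bmod g^d)\in[(k-1)t,kt)\}.$$
These sets partition the reflectors. For $x$ supported on $S_k$, define the one-channel system $V_k(p)x=M^{-1/2}\hat x(\omega_kp/n)$. We claim that $d\mu=\frac{1+\eta}K\,dp$ covers every $V_k$.

Let $n'\in[n,n+g^d)$ be a multiple of $g^d$. Identify $U$ with the torus, and take a uniformly random translate of the grid of spacing $1/n'$. The sum of $|\hat x|^2$ over this grid is $(n')^d\|x\|^2$.

The grid splits into classes $\{\xi+iv/g^d:0\le i<g^d\}$. On one class, $\hat x$ has the form $\sum_jy_j\mathrm e(ij/g^d)$, where $j$ runs over $t$ consecutive integers. Any $t$ values of $i$ give an invertible Vandermonde system. They therefore carry at least a fraction $c_0=c_0(g,K,d)>0$ of the energy of the class.

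Writing $i$ in base $g$ shows that each class has one point in each cube of a translated partition of the torus into cubes of side $1/g$. So each class has at least $(\omega_kg-2)^d$ points in $\omega_kU$. Since $K\omega_k^d>1$, this number is at least $t$ when $g$ is large.

From each class choose $t$ of these points $\xi$ uniformly at random, and place elements at $p=n\xi/\omega_k$. The resulting list has $(n')^d/K$ points, and its Gram matrix for $V_k$ is at least $c_0I$. Its expected counting measure has density at most
$$\Big(\frac{n'\omega_k}n\Big)^d\frac t{(\omega_kg-2)^d}\le\frac{1+\eta}K,$$
provided $g$, and then $n$, is large.

Apply Proposition 1 and average. This shows that $\mu$ is a $(\theta,\eta)$-cover of $V_k$ for some $\theta$ independent of $n$. Averaging also gives $\int V_k^*V_k\,d\mu\succeq c_0I$. Together with (16), this makes all the $V_k$ regular, with a common constant independent of $n$.

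*Step 2: one array for all shares.* The law in Theorem 2(a) is the same for every $V_k$. So there is an admissible list $J$, with $|J|\le M/K+2\eta M$, for which the $K$ Gram matrices together have at most $4K\eta M$ eigenvalues below $\delta$.

Let $r_k$ be the number of remaining eigenvalues for $V_k$, so that $r':=\sum_kr_k\ge(1-4K\eta)M$. By Cauchy–Binet, the squared moduli of the minors of order $r_k$ of $(V_k)_J$ sum to at least $\delta^{r_k}$. There are at most $2^{|J|+M}$ such minors. For each $k$, select one of modulus at least $e^{-O(M)}$.

*Step 3: roughness.* The rows and columns of the selected minors define an $r'\times r'$ submatrix of the true matrix $V_J$. By linearity in each column, its determinant is
$$D(h)=\sum_\kappa c_\kappa\prod_u\mathrm e(\omega_{\kappa(u)}h_u),$$
where $\kappa$ assigns a wavelength to each selected column. For the assignment with $\kappa(u)=k$ on $S_k$, the coefficient is $\pm K^{-r'/2}$ times the product of the selected minors. Its modulus is at least $e^{-O(M)}$.

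Let $f(h)=\sum_{k\le K}a_k\mathrm e(\omega_kh)$. Nazarov's inequality [19] states that, for an interval $H$ and a subset $E\subseteq H$ of positive measure,
$$\sup_H|f|\le(C|H|/|E|)^{K-1}\sup_E|f|,$$
with $C$ an absolute constant. For $h$ uniform on $H$, the probability that $|f(h)|\le y\sup_H|f|$ is therefore at most $Cy^{1/(K-1)}$.

If $|H|=\Delta$, linear independence of the exponentials gives $\sup_H|f|\ge c_2\max_k|a_k|$. The constant $c_2>0$ does not depend on the position of $H$, because translation changes only the phases of the $a_k$. Hence
$$\mathbb E\log|f(h)|\ge\log|a_k|-O(1)\qquad\text{for every }k.$$
Applying this to the independent variables $h_u$ one at a time gives $\mathbb E\log|D(h)|\ge-O(M)$.

*Step 4: completion.* The submatrix has norm $O(1)$ by (4). Let $Z$ be the number of its singular values below $\sqrt{\delta_0}$. Then
$$\log|D(h)|\le-\tfrac12Z\log(1/\delta_0)+O(M),$$
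with an implied constant independent of $\delta_0\in(0,1)$. For a small enough constant $\delta_0$, it follows that $\mathbb EZ\le\eta^2M$. So $Z\le\eta M$ with probability at least $1-\eta$.

Passing to a submatrix cannot increase any singular value. On this event, therefore, $N_{\delta_0}(J)\le(4K+1)\eta M$ for the true system.

Since $\omega_1=1$, we have $\int V^*V\succeq I/K$. With (16), this shows that $V$ is regular, uniformly in $h$ and $n$. Lemma A.5 now gives a stable array with at most
$$M/K+\big(2+17(4K+1)\big)\eta M$$
elements. Choosing $\eta$ small in terms of $\epsilon$ and $K$ completes the proof. ∎
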